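\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TC}{\widehat T}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\db}{\dot{\bar x}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Sgn}{Sgn}
\numberwithin{equation}{section}

\title{Exact Clarke linearization of nonautonomous sub-Lipschitz differential inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the Clarke tangent cone, in $W^{1,1}$, to the set of solutions of a differential inclusion in $\R^n$ that start in a closed set. The right-hand side has nonempty closed values, is measurable in time, and is integrably Lipschitz, or only sub-Lipschitz, in the state. The cone is exactly the solution set of a linearized inclusion, whose graph is the lower limit in measure of the contingent cones along nearby solutions. This replaces a lower estimate of Bivas and Minkov by an equality. Their estimate can be strict for a semialgebraic differential equation in the plane. We prove that it is exact if the right-hand side is definable in an o-minimal structure and the reference velocity is almost everywhere interior to the convex hull of the velocity set. We also obtain a weaker sufficient condition for local controllability with an endpoint error bound.
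\end{abstract}

\section{Introduction}

A tangent cone to the set of trajectories of a control system is most useful when it can be read off from a linearized system. For differential inclusions this point of view is due to Aubin and Frankowska (see \cite{AF,Fr}). Their variational inclusions were later extended to unbounded pseudo-Lipschitz right-hand sides (see \cite{Pol}), and were used to study controllability and derived cones to reachable sets (see \cite{Cer,Tuan}).

The Clarke cone differs from the contingent and adjacent cones in that a variation must be realizable from every nearby trajectory. Bivas, Krastanov and Ribarska \cite{BKR} estimated this cone from below for autonomous inclusions with a fixed initial state. Evgeniev and Minkov \cite[Corollary 4.3]{EM} deduced a nonautonomous version from their description of Clarke tangents to decomposable sets. Bivas and Minkov \cite{BM} treated nonautonomous inclusions with a closed initial set and gave an application to controllability. For the solution set, all three papers give a one-sided estimate. Here we determine the cone itself.

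Let $C\subset\R^n$ be closed and $I=[0,T]$. We study
\begin{equation}\label{eq:DI}
\dot x(t)\in F(x(t),t)\ \text{ a.e. on } I,\qquad x(0)\in C.
\end{equation}
Our \emph{standing assumptions} are that $F:\R^n\times I\rightrightarrows\R^n$ has nonempty closed values, that each $F(x,\cdot)$ is measurable, and that for some nonnegative $l\in L^1(I)$ and some $\beta\ge0$
\begin{equation}\label{eq:H}
d(y,F(x',t))\le (l(t)+\beta|y|)\,|x-x'|\quad\text{for all } t,\ x,\ x' \text{ and } y\in F(x,t).
\end{equation}
This is a sub-Lipschitz condition of the type introduced by Loewen and Rockafellar \cite{LR}. The case $\beta=0$ is the setting of \cite{BM}. Taking $\beta>0$ admits maps such as $F(x)=\{y\in\R^2:y_2=x_1y_1\}$, whose distinct values are at infinite Hausdorff distance.

Let $Q\subset W:=W^{1,1}(I,\R^n)$ be the solution set of \eqref{eq:DI} and fix $\bar x\in Q$. Put $G_t=\gph F(\cdot,t)$ and $\bar z(t)=(\bar x(t),\db(t))$. We write $T_S$ for the contingent cone and $\TC_S$ for the Clarke tangent cone to a set $S$. For $\beta=0$, the linearization theorem of \cite{BM} (Corollary 4.8 there) states that
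\begin{equation}\label{eq:old}
\TC_Q(\bar x)\supseteq\{v\in W: v(0)\in\TC_C(\bar x(0)),\ (v(t),\dot v(t))\in\TC_{G_t}(\bar z(t))\text{ a.e.}\}.
\end{equation}
It is formulated for pairs $(x,\dot x)\in L^\infty\times L^1$. This gives the same cone, because $x\mapsto(x,\dot x)$ is an isomorphism of $W$ onto a closed subspace.

For $x\in Q$ let $\cT_x(t)=T_{G_t}(x(t),\dot x(t))$. For $0<t<T$ and $u\in\R^{2n}$ define
\begin{equation}\label{eq:K}
\begin{aligned}
k(t,u)&=\limsup_{r\downarrow0}\ \limsup_{x\to\bar x}\ \frac1{2r}\int_{t-r}^{t+r}d(u,\cT_x(s))\,ds,\\
K(t)&=\{u\in\R^{2n}:k(t,u)=0\}.
\end{aligned}
\end{equation}
Throughout, $x\to\bar x$ means convergence in $W$ with $x\in Q$, and $x=\bar x$ is allowed. Our main result, Theorem \ref{thm:main}, says that under the standing assumptions
\begin{equation}\label{eq:new}
\TC_Q(\bar x)=\{v\in W: v(0)\in\TC_C(\bar x(0)),\ (v(t),\dot v(t))\in K(t)\text{ a.e.}\}.
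\end{equation}
Equivalently, $\TC_Q(\bar x)$ is the lower limit, as $x\to\bar x$, of the solution sets
\[
V(x)=\{v\in W: v(0)\in T_C(x(0)),\ (v(t),\dot v(t))\in\cT_x(t)\text{ a.e.}\}
\]
of the contingent linearizations. Since $K(t)\supseteq\TC_{G_t}(\bar z(t))$ a.e., formula \eqref{eq:new} contains \eqref{eq:old}.

We also prove a converse to \eqref{eq:old}. It is an equality if the graph of $F$ is definable in an o-minimal structure and $\db(t)\in\inte\co F(\bar x(t),t)$ a.e. (Theorem \ref{thm:tame}). In general, however, no exact formula can depend only on $C$ and the germs of $G_t$ at $\bar z(t)$. Example \ref{ex:cusp} gives two inclusions with the same germs and the same initial set, whose Clarke cones have dimensions two and zero.

The model for \eqref{eq:new} is Cornet's formula $\TC_S=\liminf T_S$ in finite dimensions. In a Banach space, Treiman \cite{Tr} proved that $\liminf T_S\subseteq\TC_S$. His theorem does not suffice here, because $V(x)$ can be larger than $T_Q(x)$ (Remark \ref{rem}). The contingent condition supplies good step lengths that depend on $t$, whereas a variation of the trajectory needs one step length for all $t$. We overcome this by applying Ekeland's principle in an enlarged space, in which every instant carries its own step parameter.

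As an application, the controllability theorem and the endpoint error bound of \cite{BM} hold with $K(t)$ in place of $\TC_{G_t}(\bar z(t))$. The resulting condition covers an example in which both the condition of \cite{BM} and the Euler--Lagrange normality test fail.

Section 2 collects facts on tangent cones and estimates the distance to $Q$. Section 3 identifies the selections of $K$. Formula \eqref{eq:new} is proved in Section 4 and applied to controllability in Section 5. The definable case is proved in the appendix.

\section{Tangent cones and the distance to the set $Q$}

For a closed subset $S$ of a Banach space and $z_0\in S$,
\begin{align*}
T_S(z_0)&=\Big\{u:\liminf_{h\downarrow0}h^{-1}d(z_0+hu,S)=0\Big\},\\
\TC_S(z_0)&=\Big\{u:\limsup_{S\ni z\to z_0,\ h\downarrow0}h^{-1}d(z+hu,S)=0\Big\}.
\end{align*}
In finite dimensions the lower limit in the first line equals $d(u,T_S(z_0))$ for every $u$. We recall Cornet's formula and Ekeland's principle.

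\begin{theorem}[cf. Theorem 6.26 in \cite{RW}]\label{thm:cornet}
Let $S\subset\R^d$ be closed and $z_0\in S$. Then $u\in\TC_S(z_0)$ if and only if $d(u,T_S(z))\to0$ as $z\to z_0$ in $S$.
\end{theorem}

\begin{theorem}[cf. \cite{Ek}]\label{thm:ek}
Let $(\mathcal P,\Delta)$ be a complete metric space, let $J:\mathcal P\to\R$ be lower semicontinuous and bounded below, and let $p_0\in\mathcal P$. There is $p\in\mathcal P$ such that $J(p)+\Delta(p,p_0)\le J(p_0)$ and $J(p)\le J(p')+\Delta(p',p)$ for all $p'\in\mathcal P$.
\end{theorem}

By \eqref{eq:H}, the function $d(y,F(x,t))$ is locally Lipschitz in $(x,y)$. It is also measurable in $t$. Hence $t\mapsto G_t$ is measurable with closed values, and $Q$ is closed. Nearest points in measurable closed-valued maps will always be chosen measurably. We denote Lebesgue measure by $\mu$.

After replacing $l$ by $l+\beta|\db|$, we have
\begin{equation}\label{eq:ell}
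d(y,F(x',t))\le\ell(t,y)|x-x'|\ \text{ for } y\in F(x,t),\quad \ell(t,y):=l(t)+\beta|y-\db(t)|.
\end{equation}
We use an equivalent norm on $W$, with an exponential weight of Bielecki type. Set
\[
\theta=\frac1{100},\qquad \omega(t)=\exp\Big(-\frac2\theta\int_0^tl\Big),
\]
\[
|y|_\omega=\int_I\omega|y|\,dt,\qquad \|x\|=|x(0)|+|\dot x|_\omega .
\]
Since $\int_s^T\omega l\le\theta\omega(s)/2$, Fubini's theorem gives $\int_I\omega l|e|\le\theta\|e\|/2$ for $e\in W$. Also $\|e\|_\infty\le\|e\|/\omega(T)$. Fix $\delta_0>0$ with $10\beta\delta_0\le\theta\omega(T)$. Then
\begin{equation}\label{eq:key}
\int_I\omega(t)\ell(t,y(t))|e(t)|\,dt\le\theta\|e\|\quad\text{if } e\in W \text{ and } |y-\db|_\omega\le5\delta_0 .
\end{equation}

The next lemma is a form of Filippov's estimate for the residual
\[
R(x)=d(x(0),C)+\int_I\omega(t)\,d(\dot x(t),F(x(t),t))\,dt .
\]
We include the usual proof because the constants matter later.

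\begin{lemma}\label{lem:fil}
Let $x\in W$ and $\|x-\bar x\|\le\delta_0$. Then $R(x)\le2d(x,Q)$. Moreover, there is $\tilde x\in Q$ with $\|\tilde x-x\|\le2R(x)$ such that $\tilde x(0)$ is a point of $C$ nearest to $x(0)$.
\end{lemma}

\begin{proof}
Let $x'\in Q$ and $\|x'-x\|\le\delta_0$. We have
\[
d(\dot x,F(x,t))\le|\dot x-\dot x'|+\ell(t,\dot x')|x-x'|,
\]
so \eqref{eq:key} gives $R(x)\le(1+\theta)\|x-x'\|$. Hence $R(x)\le2d(x,Q)\le2\delta_0$.

Let $\xi\in C$ be nearest to $x(0)$ and put $x_0=x$. Let $x_{j+1}(0)=\xi$, and let $\dot x_{j+1}(t)$ be a point of $F(x_j(t),t)$ nearest to $\dot x_j(t)$. Then $\|x_1-x_0\|=R(x)$, and
\[
|\dot x_{j+1}-\dot x_j|\le\ell(t,\dot x_j)|x_j-x_{j-1}|\qquad(j\ge1).
\]
By induction and \eqref{eq:key}, $\|x_j-\bar x\|\le\delta_0+2R(x)\le5\delta_0$ and $\|x_{j+1}-x_j\|\le\theta^jR(x)$. The limit of $x_j$ is the required solution.
\end{proof}

Apply the lemma to the arcs $\bar x+\xi_j-\bar x(0)$, where $\xi_j\to\bar x(0)$ in $C$. We obtain solutions $x_j\to\bar x$ with $x_j(0)=\xi_j$. Theorem \ref{thm:cornet} therefore gives
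\begin{equation}\label{eq:init}
a\in\TC_C(\bar x(0))\iff d(a,T_C(x(0)))\to0\ \text{ as } x\to\bar x .
\end{equation}

\begin{lemma}\label{lem:der}
Let $(x,y)\in G_t$, $\Gamma=T_{G_t}(x,y)$ and $D(a)=\{b:(a,b)\in\Gamma\}$. Then $D$ has nonempty closed values and is $\ell(t,y)$-Lipschitz. For all $a,b\in\R^n$,
\[
d(b,D(a))=\liminf_{h\downarrow0}h^{-1}d(y+hb,F(x+ha,t))
\]
and
\[
d((a,b),\Gamma)\le d(b,D(a))\le(1+\ell(t,y))\,d((a,b),\Gamma).
\]
\end{lemma}

\begin{proof}
Denote the lower limit by $\lambda$. For $(a',b')\in\Gamma$ choose $h_j\downarrow0$ and $(a_j,b_j)\to(a',b')$ with $y+h_jb_j\in F(x+h_ja_j,t)$. Applying \eqref{eq:ell} at these points, we get
\begin{equation}\label{eq:lam}
\lambda\le|b-b'|+\ell(t,y)|a-a'| .
\end{equation}
Thus $\lambda$ is finite and $\lambda\le d(b,D(a))$. Now take $h_j\downarrow0$ realizing $\lambda$, and let $y+h_jb_j$ be a point of $F(x+h_ja,t)$ nearest to $y+h_jb$. A cluster point $b'$ of $(b_j)$ lies in $D(a)$, and $|b-b'|=\lambda$. Hence $\lambda=d(b,D(a))$. The remaining assertions follow from \eqref{eq:lam}.
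\end{proof}

\section{Measurability and selections of the cones $K(t)$}

If $z(\cdot)$ is a measurable selection of $t\mapsto G_t$, then $T_{G_t}(z(t))$ and $\TC_{G_t}(z(t))$ depend measurably on $t$ \cite[Theorem 14.26]{RW}. So \eqref{eq:K} makes sense. The following lemma shows that $K$ is the lower limit in measure of the maps $\cT_x$.

\begin{lemma}\label{lem:K}
The map $K$ is measurable and its values are closed cones. Moreover:
\begin{enumerate}
\item $\TC_{G_t}(\bar z(t))\subseteq K(t)\subseteq T_{G_t}(\bar z(t))$ for a.e. $t$;
\item a function $u\in L^1(I,\R^{2n})$ satisfies $u(t)\in K(t)$ a.e. if and only if $d(u(\cdot),\cT_x(\cdot))\to0$ in measure as $x\to\bar x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\in L^1(I,\R^{2n})$ and measurable $E\subset I$ put
\[
\nu(u,E)=\limsup_{x\to\bar x}\int_Ed(u(s),\cT_x(s))\,ds .
\]
This quantity is monotone and finitely subadditive in $E$. It vanishes for $u=0$, and
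\begin{equation}\label{eq:nu}
|\nu(u,E)-\nu(u',E)|\le\int_E|u-u'| .
\end{equation}
For constant $u$, it follows that $\nu(u,[t-r,t+r])$ is continuous in $(t,r)$, so $k(\cdot,u)$ is Borel. The function $k(t,\cdot)$ is $1$-Lipschitz and positively homogeneous. This proves the first sentence.

1) Let $u$ be constant. Then
\[
\int_Ed(u,T_{G_s}(\bar z(s)))\,ds\le\nu(u,E)\le\int_Ed(u,\TC_{G_s}(\bar z(s)))\,ds .
\]
The first inequality comes from $x=\bar x$. For the second, take a sequence $x_j\to\bar x$ that realizes $\nu(u,E)$ and satisfies $\dot x_j\to\db$ a.e., and use Theorem \ref{thm:cornet} and Fatou's lemma. By Lebesgue differentiation, for a.e. $t$ we have
\[
d(u,T_{G_t}(\bar z(t)))\le k(t,u)\le d(u,\TC_{G_t}(\bar z(t)))
\]
for all rational $u$, and hence for all $u$.

2) Since $d(u,\cT_x)\le|u|$, the convergence in measure is equivalent to $\nu(u,I)=0$. At a Lebesgue point $t$ of $u$, \eqref{eq:nu} gives
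\[
k(t,u(t))=\limsup_{r\downarrow0}\frac{\nu(u,[t-r,t+r])}{2r}.
\]
So $\nu(u,I)=0$ implies $u(t)\in K(t)$ a.e. Conversely, let $u(t)\in K(t)$ a.e. and $\varepsilon>0$. The closed intervals $E$ with $\nu(u,E)\le\varepsilon\mu(E)$ form a Vitali cover of almost all of $I$. Choose finitely many disjoint ones such that the integral of $|u|$ over the rest of $I$ is less than $\varepsilon$. Subadditivity gives $\nu(u,I)\le\varepsilon(T+1)$.
\end{proof}

\section{Main results}

\begin{theorem}\label{thm:main}
Under the standing assumptions, the following are equivalent for $\bar x\in Q$ and $v\in W$:
\begin{enumerate}
\item[(i)] $v\in\TC_Q(\bar x)$;
\item[(ii)] $d(v,V(x))\to0$ as $x\to\bar x$;
\item[(iii)] $v(0)\in\TC_C(\bar x(0))$ and $(v(t),\dot v(t))\in K(t)$ for a.e. $t\in I$.
\end{enumerate}
\end{theorem}

Fix $v$ and put $g=|\dot v|+l|v|\in L^1(I)$. For $x\in Q$ and $h>0$ define
\[
\rho_h(x,t)=h^{-1}d\big(\dot x(t)+h\dot v(t),F(x(t)+hv(t),t)\big),
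\]
\[
\rho(x,t)=\liminf_{h\downarrow0}\rho_h(x,t),\qquad R_x(v)=d(v(0),T_C(x(0)))+|\rho(x,\cdot)|_\omega .
\]
We first check that each of (ii) and (iii) is equivalent to
\begin{equation}\label{eq:star}
R_x(v)\to0\quad\text{as } x\to\bar x .
\end{equation}
By Lemma \ref{lem:der}, $R_x(v)$ is the residual of $v$ in the inclusion that defines $V(x)$, and this inclusion has Lipschitz modulus $\ell(t,\dot x(t))$. For $\|x-\bar x\|\le\delta_0$, the proof of Lemma \ref{lem:fil} therefore gives
\[
\tfrac12R_x(v)\le d(v,V(x))\le2R_x(v).
\]
This settles (ii). Next, $\rho(x,\cdot)\le g+\beta\|v\|_\infty|\dot x-\db|$. Hence $\rho(x,\cdot)$ tends to zero in $L^1$ if and only if it does so in measure. The functions $\ell(\cdot,\dot x(\cdot))$ stay bounded in $L^1$. By Lemma \ref{lem:der}, the convergence is thus equivalent to $d((v,\dot v),\cT_x)\to0$ in measure. Lemma \ref{lem:K} and \eqref{eq:init} now settle (iii).

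It remains to compare (i) with \eqref{eq:star}. We treat the two directions separately.

\begin{prop}
If $v\in\TC_Q(\bar x)$, then \eqref{eq:star} holds.
\end{prop}

\begin{proof}
Let $\varepsilon>0$. For all $x\in Q$ near $\bar x$ and all small $h$, Lemma \ref{lem:fil} gives
\[
h^{-1}d(x(0)+hv(0),C)+|\rho_h(x,\cdot)|_\omega=h^{-1}R(x+hv)\le2h^{-1}d(x+hv,Q)\le\varepsilon .
\]
Letting $h\downarrow0$, we get $R_x(v)\le\varepsilon$ from Fatou's lemma.
\end{proof}

\begin{prop}
If \eqref{eq:star} holds, then $v\in\TC_Q(\bar x)$.
\end{prop}

\begin{proof}
Let
\[
m=\limsup_{x\to\bar x,\ h\downarrow0}h^{-1}d(x+hv,Q)\le\|v\| .
\]
Suppose that $m>0$. We shall reach a contradiction by showing that $m\le m/2$.

Put $\kappa=\theta m/(1+T)$. We know that $v(0)\in\TC_C(\bar x(0))$ and that $\rho(x,\cdot)\to0$ in measure. So there is $\delta\in(0,\delta_0]$, with $\beta\|v\|_\infty\delta\le\kappa$, such that for all $x\in Q$ with $\|x-\bar x\|\le\delta$ and all $\tau\in(0,\delta]$
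\begin{gather}
d(x+\tau v,Q)<2m\tau,\label{eq:a}\\
d(x(0)+\tau v(0),C)\le\kappa\tau,\label{eq:b}\\
\int_{\{t:\,\rho(x,t)\ge\kappa\}}g\,dt<\kappa .\label{eq:c}
\end{gather}
Fix $x^0\in Q$ and $h$ with
\begin{equation}\label{eq:x0}
\|x^0-\bar x\|\le\frac\delta2,\qquad 0<h\le\min\Big\{\delta,\frac{\delta}{100\|v\|}\Big\}.
\end{equation}
It suffices to prove that $d(x^0+hv,Q)\le mh/2$.

\medskip\noindent\emph{Step 1. The enlarged space.}
Let $\mathcal P$ consist of the quadruples
\[
p=(s,e,\sigma,w)\in[0,h]\times W\times L^1(I)\times L^1(I,\R^n)
\]
such that $x^0+sv+e\in Q$ and, for a.e. $t$,
\begin{gather}
s\le\sigma(t)\le h,\notag\\
\dot x^0(t)+\sigma(t)\dot v(t)+w(t)\in F\big(x^0(t)+\sigma(t)v(t)+e(t),t\big).\label{eq:P}
\end{gather}
Here $e$ corrects $x^0+sv$ to a solution. The vector $w(t)$ is a velocity correction, prepared in advance for the later parameter $\sigma(t)$.

The set $\mathcal P$ is closed and contains $p_0=(0,0,0,0)$. Define
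\begin{align*}
\Delta(p,p')&=\kappa|s-s'|+\theta\|e-e'\|+\kappa|\sigma-\sigma'|_\omega+|w-w'|_\omega,\\
J(p)&=5\theta|w-\dot e|_\omega-3\kappa|\sigma|_\omega-\frac m5s .
\end{align*}
Theorem \ref{thm:ek} gives $p=(s,e,\sigma,w)\in\mathcal P$ such that
\begin{equation}\label{eq:min}
J(p')-J(p)+\Delta(p',p)\ge0\quad\text{for all } p'\in\mathcal P
\end{equation}
and
\begin{equation}\label{eq:size}
\theta\|e\|+|w|_\omega\le-J(p)\le\Big(3\kappa T+\frac m5\Big)h\le0.23\,mh .
\end{equation}
In particular $\|e\|+|w|_\omega\le23h\|v\|\le0.23\,\delta$. Set
\[
x=x^0+sv+e,\qquad y=\dot x^0+\sigma\dot v+w,\qquad N=\{t:\sigma(t)=s\}.
\]
By \eqref{eq:x0}, $\|x-\bar x\|\le3\delta/4$ and $|y-\db|_\omega\le\delta$.

We shall have to readjust $w$ when $e$ or $\sigma$ changes. Let $e'\in W$ and $0\le\sigma'-\sigma\le\tau\one_E$, where $\tau\ge0$ and $\sigma'$, $E$ are measurable. By \eqref{eq:ell} there is a measurable $w'$ such that $(e',\sigma',w')$ satisfies \eqref{eq:P} and
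\[
|w'-w|\le(\sigma'-\sigma)\big(|\dot v|+\ell(t,y)|v|\big)+\ell(t,y)|e'-e| .
\]
Using \eqref{eq:key} and $\beta\|v\|_\infty\delta\le\kappa$, we obtain
\begin{equation}\label{eq:adj}
|w'-w|_\omega\le\tau\Big(\int_Eg+\kappa\Big)+\theta\|e'-e\| .
\end{equation}

\medskip\noindent\emph{Step 2. We have $w=\dot e$ a.e. on $N$.}
Let $r=\int_N\omega|w-\dot e|\le0.23\,\delta$. Define $e_1\in W$ by $e_1(0)=e(0)$, $\dot e_1=w$ on $N$, and $\dot e_1=\dot e$ off $N$. The arc $x_1=x^0+sv+e_1$ satisfies
\[
\|x_1-x\|=r,\quad \|x_1-\bar x\|\le\delta,\quad x_1(0)\in C,\quad \dot x_1(t)\in F(x(t),t)\text{ a.e.}
\]
Hence $R(x_1)\le\theta r$ by \eqref{eq:key}. Lemma \ref{lem:fil} gives $e'$ with $x^0+sv+e'\in Q$ and $\|e'-e_1\|\le2\theta r$. Thus $\|e'-e\|\le2r$.

By \eqref{eq:adj} with $\tau=0$, there is $p'=(s,e',\sigma,w')\in\mathcal P$ with $|w'-w|_\omega\le2\theta r$. Then $\Delta(p',p)\le4\theta r$ and
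\[
|w'-\dot e'|_\omega\le|w-\dot e_1|_\omega+4\theta r=|w-\dot e|_\omega-(1-4\theta)r .
\]
Now \eqref{eq:min} gives $0\le4\theta r-5\theta(1-4\theta)r=-0.8\,\theta r$. So $r=0$.

\medskip\noindent\emph{Step 3. If $s<h$, then $\rho(x,t)\ge\kappa$ a.e. on $N$.}
Suppose not. Since $\rho_\tau$ is continuous in $\tau>0$, there are a rational $\tau\in(0,h-s)$ and a set $E\subset N$ of positive measure on which $\rho_\tau(x,t)<\kappa$. By Step 2, $y=\dot x$ a.e. on $E$.

Put $\sigma'=\sigma+\tau\one_E$. For $t\in E$, project $\dot x+\tau\dot v$ onto $F(x+\tau v,t)$. This gives $w'$ with $|w'-w|\le\kappa\tau\one_E$ and $p'=(s,e,\sigma',w')\in\mathcal P$. With $\gamma=\kappa\tau\int_E\omega>0$, we have
\[
\Delta(p',p)\le2\gamma,\qquad J(p')-J(p)\le(5\theta-3)\gamma .
\]
This contradicts \eqref{eq:min}.

\medskip\noindent\emph{Step 4. We have $s=h$.}
Suppose that $s<h$. By Step 3 and \eqref{eq:c}, $\int_Ng<\kappa$. The sets $N_\tau=\{\sigma<s+\tau\}$ decrease to $N$ as $\tau\downarrow0$, up to a null set. Choose $\tau\in(0,h-s)$ with $\int_{N_\tau}g\le\kappa$.

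By \eqref{eq:a} there is $e'$ with $x^0+(s+\tau)v+e'\in Q$ and $\|e'-e\|\le2m\tau$. Let $\sigma'=\max\{\sigma,s+\tau\}$, so that $0\le\sigma'-\sigma\le\tau\one_{N_\tau}$. By \eqref{eq:adj} there is $p'=(s+\tau,e',\sigma',w')\in\mathcal P$ with
\[
|w'-w|_\omega\le(2\kappa+2\theta m)\tau\le4\theta m\tau .
\]
The terms of \eqref{eq:min} that contain $\sigma$ add up to $-2\kappa|\sigma'-\sigma|_\omega\le0$. Dropping them and dividing by $\tau$, we get
\[
0\le5\theta(4\theta m+2m)-\frac m5+\kappa+2\theta m+4\theta m\le(0.172-0.2)\,m<0,
\]
a contradiction.

\medskip\noindent\emph{Step 5. Conclusion.}
Since $s=h$, we have $\sigma=h$ and $y\in F(x^0+hv+e,t)$ a.e. Therefore
\[
d\big(\dot x^0+h\dot v,F(x^0+hv,t)\big)\le|w|+\ell(t,y)|e| .
\]
By \eqref{eq:b}, \eqref{eq:key} and \eqref{eq:size},
\[
R(x^0+hv)\le\kappa h+|w|_\omega+\theta\|e\|\le0.24\,mh .
\]
Lemma \ref{lem:fil} gives $d(x^0+hv,Q)\le mh/2$, as required.
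\end{proof}

This proves Theorem \ref{thm:main}.

\begin{remark}\label{rem}
(a) The theorem is local. It is enough to assume \eqref{eq:H} for $x,x'$ in a closed ball of fixed radius about $\bar x(t)$, since one can compose $F(\cdot,t)$ with the projection onto that ball.

(b) The cones $K(t)$ need not be convex, although the solution set in (iii) is. For $n=1$, $C=\{0\}$ and $F(x,t)=\{|x|\}$, the cone $K(t)$ is the graph of $|\cdot|$.

(c) The set $V(x)$ can be larger than $T_Q(x)$. Let $n=T=1$, $C=\{0\}$ and $F(x,t)=\{0\}\cup\{(1+t)8^{-j}:j\ge1\}$. Then $v(t)=t$ belongs to $V(0)$. For each $h>0$, at most one of the functions $(1+t)8^{-j}/h$ takes a value in $[3/4,5/4]$, and its slope is at least $3/8$. So $R(hv)/h$ is bounded away from zero, and $v\notin T_Q(0)$.
\end{remark}

One can use the theorem without computing $K$. Call a Borel set $Z\subset I\times\R^{2n}$ \emph{thin} if $\mu\{t:(t,x(t),\dot x(t))\in Z\}\to0$ as $x\to\bar x$. Nonsmoothness of $F$ on a thin set may be ignored.

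\begin{corollary}
Let $Z$ be thin, $v\in W$ and $v(0)\in\TC_C(\bar x(0))$. Suppose that, for a.e. $t$,
\[
d\big((v(t),\dot v(t)),T_{G_t}(z)\big)\to0\quad\text{as } z\to\bar z(t)\text{ with } z\in G_t,\ (t,z)\notin Z .
\]
Then $v\in\TC_Q(\bar x)$.
\end{corollary}

\begin{proof}
Let $x_j\to\bar x$. By the Borel--Cantelli lemma we can pass to a subsequence such that, for a.e. $t$, the points $(t,x_j(t),\dot x_j(t))$ eventually lie outside $Z$ and converge to $(t,\bar z(t))$. Along this subsequence $d((v,\dot v),\cT_{x_j})\to0$ a.e. Hence $d((v,\dot v),\cT_x)\to0$ in measure. Now apply Lemma \ref{lem:K} and Theorem \ref{thm:main}.
\end{proof}

The case $Z=\emptyset$ is \eqref{eq:old}. The next theorem, proved in the appendix, gives a class for which \eqref{eq:old} loses nothing. \emph{Definable} refers to a fixed o-minimal structure on the real field (see \cite{vdD}), such as the semialgebraic sets.

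\begin{theorem}\label{thm:tame}
In addition to the standing assumptions, suppose that the set $\{(t,x,y):y\in F(x,t)\}$ is definable and that
\[
\db(t)\in\inte\co F(\bar x(t),t)\quad\text{for a.e. } t .
\]
Then \eqref{eq:old} is an equality. Neither $C$ nor $\bar x$ has to be definable.
\end{theorem}

\begin{example}\label{ex:cusp}
Let $n=2$, $0\in C$ and $\bar x=0$. Put $A(x_1,x_2)=(-x_2,x_1)$ and
\[
f(x)=Ax+\big((\min\{x_1^2,1\}-|x_2|)_+,\,0\big),
\]
\[
F_1(x)=\{f(x)\},\qquad F_2(x)=\{f(x)\}\cup\{y:|y|=1\}.
\]
Both maps are Lipschitz and semialgebraic, and their graphs coincide near $(0,0)$.

Near the origin, the Jacobian of $f$ equals $A$ outside the cusp $|x_2|\le x_1^2$. In the region $-x_1^2<x_2<0$ we have $f(x)=(x_1^2,x_1)$. By Theorem \ref{thm:cornet}, a Clarke tangent $(a,b)$ to the graph at $(0,0)$ satisfies $b=Aa=(0,a_1)$. So any $v$ on the right-hand side of \eqref{eq:old} has $v_2=0$ and $v_1=\dot v_2=0$. For both maps, \eqref{eq:old} yields only the zero variation. For $F_2$, Theorem \ref{thm:tame} shows that indeed $\TC_Q(0)=\{0\}$.

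Now consider $F_1$. A nonzero solution never vanishes. If $\|x\|_\infty\le\delta\le1/2$, its polar angle $\varphi$ satisfies $|\dot\varphi-1|\le\delta$. Inside the cusp $|\sin\varphi|\le\delta$, so the solution spends time $O(\delta)$ there. At all other times $\cT_x(t)=\gph A$. The same equality holds for $x=0$, because $f'(0)=A$. Thus $K(t)=\gph A$, and Theorem \ref{thm:main} gives
\[
\TC_Q(0)=\{t\mapsto e^{tA}\xi:\ \xi\in\TC_C(0)\}.
\]
For $C=\R^2$ this space has dimension two. In particular, the interiority hypothesis of Theorem \ref{thm:tame} cannot be dropped.
\end{example}

\section{Application to local controllability}

We use the following open mapping principle of Aubin and Frankowska.

\begin{theorem}[see \cite{AF}; stated as Theorem 5.1 in \cite{BM}]\label{thm:open}
Let $X$ be a Banach space, let $\Psi:X\rightrightarrows\R^n$ have closed graph, and let $0\in\Psi(x_0)$. If $\TC_{\gph\Psi}(x_0,0)$ projects onto $\R^n$, then $\Psi$ is metrically regular at $(x_0,0)$. In particular $0\in\inte\Psi(X)$, and there is $c>0$ such that $d(x,\Psi^{-1}(0))\le c\,d(0,\Psi(x))$ for $x$ near $x_0$.
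\end{theorem}

Let $M\subset\R^n$ be closed, with $\bar x(T)\in M$. Put
\[
\mathcal R=\{x(T):x\in Q\},\qquad Q_M=\{x\in Q:x(T)\in M\}.
\]
Let $\mathcal R^K$ be the set of endpoints $v(T)$ of the arcs that satisfy condition (iii) of Theorem \ref{thm:main}.

\begin{corollary}\label{cor:con}
Under the standing assumptions, suppose that
\begin{equation}\label{eq:con}
\mathcal R^K-\TC_M(\bar x(T))=\R^n .
\end{equation}
Then $0\in\inte(\mathcal R-M)$, and there is $c>0$ such that
\[
d(x,Q_M)\le c\,d(x(T),M)\quad\text{for all } x\in Q\text{ near }\bar x .
\]
\end{corollary}

\begin{proof}
We follow the argument of \cite[Theorem 5.2]{BM}. Let $\Psi(x)=x(T)-M$ for $x\in Q$, and $\Psi(x)=\emptyset$ otherwise. The linear isomorphism $(x,a)\mapsto(x,x(T)-a)$ carries $Q\times M$ onto $\gph\Psi$. So it carries $\TC_Q(\bar x)\times\TC_M(\bar x(T))$ onto $\TC_{\gph\Psi}(\bar x,0)$. By Theorem \ref{thm:main}, the projection of the last cone to $\R^n$ equals $\mathcal R^K-\TC_M(\bar x(T))$. Now apply Theorem \ref{thm:open}.
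\end{proof}

The proof shows that \eqref{eq:con} is equivalent to the surjectivity of the Clarke derivative of $\Psi$. The linearized condition of \cite[Corollary 5.4]{BM} implies \eqref{eq:con}, but the converse fails.

\begin{example}
Take $F_1$ from Example \ref{ex:cusp}, with $C=M=\{0\}\times\R$ and $T=\pi/2$. Then $\mathcal R^K=\R\times\{0\}$, so Corollary \ref{cor:con} applies. The linearized reachable set of \cite{BM} is $\{0\}$, so the condition there fails.

The usual dual test asks that no nonzero arc satisfy the Euler--Lagrange, Weierstrass and transversality conditions (see \cite{Vin} for these conditions). It fails as well. Let $p\equiv(1,0)$. Since $f(x)=(x_1^2,x_1)$ in the lower half of the cusp, $(\dot p,p)$ is a limiting normal to $\gph f$ at $(0,0)$. Also $p$ is orthogonal to $C$ and $M$. The Weierstrass condition holds because $F_1$ is single-valued.
\end{example}

\appendix
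\section{Proof of Theorem \ref{thm:tame}}

We use cell decomposition, definable choice, and the fact that a definable map on an open set is $C^1$ on a dense definable open subset (see \cite{vdD}). Definable sets and maps are Borel. Statements like the next lemma are familiar from stratification theory (cf. \cite{Loi}).

\begin{lemma}\label{lem:def}
Let $\Sigma\subset\R^d$ and $\phi:\Sigma\times(0,1)\to\R^n$ be definable, with $|\phi(p,r)|\le r$. Let $\eta>0$. Then $\Sigma$ is a countable union of Borel sets, on each of which $\phi(\cdot,r)$ is $\eta$-Lipschitz for all sufficiently small $r$.
\end{lemma}

\begin{proof}
We use induction on $\dim\Sigma$. Finite sets are trivial. We may assume that $\Sigma$ is a cell. Some coordinate projection maps it homeomorphically onto an open cell. As this projection is $1$-Lipschitz, we may assume that $\Sigma$ is open.

Let $\Omega$ be a dense definable open subset of $\Sigma\times(0,1)$ on which $\phi$ is $C^1$. Decompose $\Sigma\times(0,1)$ into cells compatible with $\Omega$ and with the sets
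\[
\Omega_{ij}^\pm=\{(p,r)\in\Omega:\ \pm\partial\phi_i/\partial p_j>\eta/(nd)\}.
\]
This induces a cell decomposition of $\Sigma$. The induction hypothesis handles its cells of lower dimension.

Over an open cell $U_0$ of $\Sigma$, the lowest cell has the form $\{(p,r):p\in U_0,\ 0<r<r_0(p)\}$, with $r_0$ continuous and positive. It is open, so it lies in $\Omega$. For a closed ball $U\subset U_0$, it contains $U\times\{r\}$ for all small $r$. It cannot lie in any $\Omega_{ij}^\pm$, because the oscillation of $\phi(\cdot,r)$ on $U$ is at most $2r$. So it misses all these sets, and $\phi(\cdot,r)$ is $\eta$-Lipschitz on $U$ for small $r$. Countably many such balls cover $U_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tame}]
The inclusion \eqref{eq:old} follows from Theorem \ref{thm:main} and Lemma \ref{lem:K}. Conversely, let $v\in\TC_Q(\bar x)$ and $u=(v,\dot v)$. We already know that $v(0)\in\TC_C(\bar x(0))$. Suppose that $u(t)\notin\TC_{G_t}(\bar z(t))$ on a set of positive measure.

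\medskip\noindent\emph{Step 1. A definable set of bad points.}
By Theorem \ref{thm:cornet} and countability, there are a rational $\varepsilon>0$, a rational vector $u_0$ and a set $E$ of positive measure with the following property. For $t\in E$ we have $|u(t)-u_0|<\varepsilon$, and $\bar z(t)$ lies in the closure of
\[
S_t=\{z\in G_t:\ d(u_0,T_{G_t}(z))>2\varepsilon\}.
\]
The family $(S_t)$ is definable, and
\begin{equation}\label{eq:bad}
d(u(t),T_{G_t}(z))>\varepsilon\quad\text{for } t\in E,\ z\in S_t .
\end{equation}

After shrinking $E$, we find $L\ge1$ such that every $t\in E$ satisfies $l(t)\le L$, $|\bar x(s)-\bar x(t)|\le L|s-t|$ for all $s\in I$, and
\begin{equation}\label{eq:int}
q\in\co\{y\in F(x,t):|y-\db(t)|\le L\}\quad\text{if } |x-\bar x(t)|,\ |q-\db(t)|\le1/L .
\end{equation}
Indeed, for a.e. $t$ the vector $\db(t)$ is interior to the convex hull of finitely many points of $F(\bar x(t),t)$. By \eqref{eq:ell}, these points are close to $F(x,t)$ when $x$ is close to $\bar x(t)$. So a.e. $t$ satisfies the three conditions for some integer $L$. For fixed $L$ they define a measurable set, since \eqref{eq:int} is a definable condition on $(t,\bar x(t),\db(t))$.

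\medskip\noindent\emph{Step 2. An arc through the bad points.}
Let $0<\eta<1$. We claim that there are a compact set $E'\subset E$ with $\mu(E')\ge\frac34\mu(E)$, a Lipschitz map $\psi:I\to\R^n$ with $|\psi|,|\dot\psi|\le\eta^2$, and a measurable $y:E'\to\R^n$ such that
\[
|y(t)-\db(t)|\le\eta,\qquad(\bar x(t)+\psi(t),y(t))\in S_t\qquad(t\in E').
\]

Cover $\R^n$ by countably many open balls $B_i$ of diameter $\eta$. Let $\Sigma_i$ be the set of $(t,x)$ such that $\{x\}\times B_i$ meets the closure of $S_t$. Definable choice gives definable maps $\phi_i$ and $y_i$ on $\Sigma_i\times(0,1)$ with
\[
|\phi_i(t,x,r)|\le r,\quad y_i(t,x,r)\in B_i,\quad (x+\phi_i(t,x,r),y_i(t,x,r))\in S_t .
\]
Apply Lemma \ref{lem:def} to each $\phi_i$, with constant $\eta^2/(1+L)$. Split $E$ into countably many measurable pieces such that, on each piece, $\db(t)$ stays in one $B_i$ and $(t,\bar x(t))$ stays in one of the resulting subsets of $\Sigma_i$. Choose finitely many disjoint compact subsets of these pieces, of total measure at least $\frac34\mu(E)$. Let $E'$ be their union.

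On each of these compact sets put $\psi(t)=\phi_i(t,\bar x(t),r)$ and $y(t)=y_i(t,\bar x(t),r)$. For small $r\le\eta^2$, the map $\psi$ is $\eta^2$-Lipschitz on each of them. They are at positive distance from each other and $|\psi|\le r$, so for smaller $r$ it is $\eta^2$-Lipschitz on $E'$. Extend $\psi$ affinely across the gaps of $E'$ and by constants at the two ends. This proves the claim.

\medskip\noindent\emph{Step 3. A relaxed solution that follows the arc.}
Let $\Sgn(a)=\{a/|a|\}$ for $a\ne0$, and let $\Sgn(0)$ be the closed unit ball. Consider the problem $\zeta(0)=\bar x(0)$,
\[
\dot\zeta\in
\begin{cases}
\db+\dot\psi-\eta\Sgn(\zeta-\bar x-\psi), & t\in E',\\
\co\{w\in F(\zeta,t):|w-\db|\le l\,|\zeta-\bar x|\}, & t\notin E'.
\end{cases}
\]
The right-hand side has nonempty compact convex values. It is measurable in $t$, upper semicontinuous in $\zeta$, and of linear growth with an integrable coefficient. Such a problem has a solution $\zeta$ on $I$ (see \cite[\S5]{Dei}).

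The function $\chi=|\zeta-\bar x-\psi|$ satisfies $\chi(0)\le\eta^2$ and
\[
\dot\chi\le-\eta\,\one_{E'\cap\{\chi>0\}}+l(\chi+\eta^2)+\eta^2\quad\text{a.e.}
\]
Gronwall's inequality gives $\|\chi\|_\infty=O(\eta^2)$, and so $\|\zeta-\bar x\|_\infty=O(\eta^2)$. Here and below the implied constants do not depend on $\eta$. Integrating the inequality then gives $\mu(E'\cap\{\chi>0\})=O(\eta)$. For small $\eta$, the set $E''=E'\cap\{\chi=0\}$ therefore has measure at least $\mu(E)/2$.

On $E'\setminus E''$, redefine $y(t)$ as a point of $F(\zeta(t),t)$ nearest to $\db(t)$. For small $\eta$ we then have, a.e. on $E'$,
\[
y\in F(\zeta,t),\qquad|y-\db|\le\eta,\qquad|\dot\zeta-\db|\le2\eta .
\]
Put $\alpha=\sqrt\eta$ and write $\dot\zeta=(1-\alpha)y+\alpha q$ on $E'$. Then $|q-\db|\le\eta+3\sqrt\eta$, so \eqref{eq:int} applies when $\eta$ is small. The measurable form of Carath\'eodory's theorem (see \cite[Chapter 8]{AF}) now gives, a.e. on $I$, a convex combination
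\[
\dot\zeta=\sum_{i=0}^{n+1}\lambda_iw_i,\qquad w_i(t)\in F(\zeta(t),t),
\]
with measurable $\lambda_i$ and $w_i$. On $E'$ we have $\lambda_0=1-\alpha$, $w_0=y$ and $|w_i-\db|\le L$. Off $E'$ we have $|w_i-\db|\le l|\zeta-\bar x|$. Hence
\[
\int_I\sum_i\lambda_i|w_i-\db|\,dt=O(\sqrt\eta).
\]

\medskip\noindent\emph{Step 4. Chattering.}
Divide $I$ into $j$ equal intervals, and split each of them into parts whose lengths are the integrals of the $\lambda_i$ over it. This gives partitions $(A_i^j)_{i=0}^{n+1}$ of $I$ with $\one_{A_i^j}\to\lambda_i$ weakly$^*$ in $L^\infty$ as $j\to\infty$. Define $x_j$ by $x_j(0)=\bar x(0)$ and $\dot x_j=w_i$ on $A_i^j$. Then $x_j\to\zeta$ uniformly, so $R(x_j)\to0$ by \eqref{eq:ell}. Also $\limsup_j\|x_j-\bar x\|=O(\sqrt\eta)$. For small $\eta$, Lemma \ref{lem:fil} gives $d(x_j,Q)\to0$.

Let $\gamma>0$. Since $v\in\TC_Q(\bar x)$, for all sufficiently small $\eta$ and $h$ we have
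\[
\limsup_jR(x_j+hv)\le2\limsup_jd(x_j+hv,Q)\le\gamma h .
\]
Keep only the integral over $E''\cap A_0^j$ in $R(x_j+hv)$. On this set $\dot x_j=y$. The functions $d(y+h\dot v,F(x_j+hv,t))$ converge in $L^1(E'')$ by dominated convergence. Letting $j\to\infty$, we obtain
\[
(1-\alpha)\int_{E''}\omega\,h^{-1}d\big(y+h\dot v,F(\zeta+hv,t)\big)\,dt\le\gamma .
\]
For $t\in E''$ we have $(\zeta(t),y(t))\in S_t$. Let $h\downarrow0$. Fatou's lemma, Lemma \ref{lem:der} and \eqref{eq:bad} give
\[
(1-\alpha)\,\omega(T)\,\varepsilon\,\mu(E)/2\le\gamma .
\]
This is false for $\alpha\le1/2$ and $\gamma<\omega(T)\varepsilon\mu(E)/4$. Hence $u(t)\in\TC_{G_t}(\bar z(t))$ a.e.
\end{proof}

\end{document}
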